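# Shapes Through Pipelines: The Exact Complexity of Inferring Simple SHACL Shapes for Conjunctive CONSTRUCT Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Given SHACL shapes for the input of a SPARQL CONSTRUCT query, which shapes hold on every result? Seifer, Hernández, Lämmel and Staab posed this problem for Simple SHACL and conjunctive CONSTRUCT queries. They proved it NP-hard and gave a sound but incomplete algorithm. For the same languages, and finite input graphs of unbounded size, we give a sound and complete algorithm that also handles pipelines of queries.

The problem is ExpTime-complete for a single query and coNExpTime$^{\mathrm{NP}}$-complete for pipelines. We refine these bounds in two ways. First, we classify all sixteen fragments obtained by restricting the quantifiers in the input constraints. For a single query, each is NP-, PSpace- or ExpTime-complete. Second, we prove a dichotomy for individual schemas. For every fixed set of Simple SHACL input shapes, the pipeline problem is coNExpTime-complete or coNExpTime$^{\mathrm{NP}}$-complete, and a decidable condition on the shapes tells which.

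## 1 Introduction

Shapes tell a developer what a graph contains. Once the graph has passed through a CONSTRUCT query, that description is out of date: some constraints are lost, and others are created. In a pipeline this happens at every stage. A static analysis should recover the shapes of the final result without seeing any data.

Seifer et al. [20] formalize this task as the problem IsOutputShape, for Simple SHACL shapes and Simple Conjunctive CONSTRUCT Queries (SCCQs). Their Theorem 1 states that the problem is NP-hard. Their algorithm may miss shapes that hold, so it gives no upper bound. Its recent extension to property graphs [21] also guarantees only soundness. Pipelines, which motivate both papers, add a further difficulty: passing shapes from stage to stage loses information even when each stage is analysed exactly (Example 1).

In this paper, we solve the problem for these languages exactly.

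- We give a sound and complete algorithm for queries and pipelines. For a single query, it computes in exponential time the optimal set of output shapes that [20] approximates.
- We raise NP-hardness to ExpTime-completeness. Pipelines are complete for coNExpTime$^{\mathrm{NP}}$, the second level of the weak exponential hierarchy. We also find the complexity for every choice of quantifiers in the input constraints and every fixed pipeline length (Theorem 1).
- We classify each fixed input schema (Theorem 2). The second level is reached when the schema forces a tree with recurring, distinguishable branches. Two shapes suffice: every person has a mother who is a person, and a father who is a person. For all other schemas, the pipeline problem is coNExpTime-complete.

**Outline.** Section 2 fixes the languages, and Section 3 states the problem and the theorems. Sections 4 to 6 develop the algorithm. Section 7 gives the lower bounds. Section 8 reviews earlier work and Section 9 concludes. The appendix contains all proofs.

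## 2 Foundations

We use the languages of [20], which rest on the description logic reading of SHACL in [7]. There are disjoint infinite sets of concept names $A,B,\dots$, role names $p,r,\dots$, individual names $a,b,\dots$, and variables $x,y,\dots$. In [20] the sets of names are finite but sufficiently large. We take this to mean that input graphs are finite and that no bound on their size is supplied.

### 2.1 Simple RDF Graphs

A *role* $\rho$ is a role name $p$ or its inverse $p^-$, with $(p^-)^-=p$. An *assertion* has the form $a{:}A$ or $(a,b){:}p$. We write $(a,b){:}p^-$ for $(b,a){:}p$.

A *structure* is a set of assertions, and its *nodes* are the individual names in it. A *graph* is a finite structure. If $(a,b){:}\rho\in G$, then $b$ is a *$\rho$-neighbour* of $a$. We write $G\models a{:}C$ if $a$ satisfies the concept $C$ when exactly the assertions of $G$ are true.

### 2.2 Simple SHACL Shapes

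**Definition 1 (Shapes).** A *shape* is an inclusion $\psi\sqsubseteq\phi$ between a *target* and a *constraint*:
$$\psi ::= A\mid\exists\rho.\top\qquad\qquad\phi ::= A\mid\exists\rho.A\mid\forall\rho.A .$$
A *schema* $S$ is a finite set of shapes, and $|S|$ is its size. A structure is *valid* for $S$, or a *model* of $S$, if for each shape in $S$ every node satisfying the target satisfies the constraint.

**Definition 2 (Fragments).** The *quantifiers* $\exists,\exists^-,\forall,\forall^-$ stand for the constraint forms $\exists p.A$, $\exists p^-.A$, $\forall p.A$, $\forall p^-.A$. For a set $F$ of quantifiers, an *$F$-schema* uses only these quantifiers in its constraints. Its targets are unrestricted. The *matching pairs* are $\{\exists,\forall\}$ and $\{\exists^-,\forall^-\}$.

### 2.3 Queries and Pipelines

**Definition 3 (SCCQ, Pipeline).** An *atom* is an assertion in which variables may replace individual names. A *query* $q=H\gets P$ consists of finite sets of atoms, the *template* $H$ and the *pattern* $P$, where every variable of $H$ occurs in $P$. Its result on a structure $G$ is
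$$[\![q]\!]_G=\bigcup_{\mu(P)\subseteq G}\mu(H),$$
where the *valuation* $\mu$ replaces variables by individual names.

A *pipeline* $Q=(q_1,\dots,q_k)$ of *length* $k$ applies $q_1$ to $G$, then $q_2$ to the result, and so on. Its final result is $[\![Q]\!]_G$. The individual names in $Q$ are its *constants*.

### 2.4 Complexity Classes and Known Results

Completeness refers to polynomial-time many-one reductions. We use the quantifier form of coNExpTime$^{\mathrm{NP}}$ (see [14]). A language is in this class if there are a polynomial $g$ and a nondeterministic machine running in time $2^{\mathrm{poly}(|w|)}$ such that $w$ is in the language exactly when the machine accepts $(w,u)$ for all $u\in\{0,1\}^{2^{g(|w|)}}$.

Besides textbook complexity theory, the proofs use three published results.

**Fact 1** ([13, Corollary 1]; see also [4]). *If a Boolean union of conjunctive queries holds in all finite models of an $\mathcal{ALCOI}$ knowledge base, then it holds in all its models.*

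Here individual names denote themselves. The query may mention a name $c$, because $c$ can be replaced by a variable in a new concept $O_c\equiv\{c\}$.

**Fact 2** ([1]; for the normal form, [3, Chapter 6]). *It is ExpTime-hard to decide whether $A\sqsubseteq B$ follows from a set of axioms of the forms $\top\sqsubseteq X$, $X\sqcap Y\sqsubseteq Z$, $X\sqsubseteq\exists\rho.Y$ and $X\sqsubseteq\forall\rho.Y$, where $A,B,X,Y,Z$ are concept names.*

**Fact 3** ([15]). *It is PSpace-hard to decide whether given deterministic finite automata accept a common word.*

## 3 Formal Problem Statement

> **Problem IsOutputShape**
>
> **Input:** A schema $S$, a pipeline $Q$, and a shape $s$.
>
> **Question:** Is $[\![Q]\!]_G$ valid for $\{s\}$ for every graph $G$ that is valid for $S$?

If the answer is yes, $s$ is an *output shape*. The problem of [20] is the case of length 1, with the promise that $s$ is *relevant*. This means that, over the concept and role names of the template, some graph violates $s$ and some graph satisfies $s$ with a nonempty target.

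Our upper bounds do not need this promise. Our lower bounds respect it, since they use only $A\sqsubseteq B$ and $A\sqsubseteq\exists p.B$, with distinct names from the last template.

**Example 1.** Let $S=\emptyset$ and
$$q_1=\{x{:}A,\ (x,x){:}p\}\gets\{x{:}A\},\qquad q_2=\{x{:}A,\ y{:}B\}\gets\{x{:}A,\ (y,y){:}p\}.$$
Then $A\sqsubseteq B$ is an output shape of $(q_1,q_2)$.

The graph $G=\{a{:}A,(a,a){:}p\}$ is a result of $q_1$. Let $G'$ add to it two $A$-nodes with $p$-edges to each other. Every node of $G'$ satisfies the same targets and constraints as $a$ does in $G$. Hence $G'$ satisfies all output shapes of $q_1$. Yet $[\![q_2]\!]_{G'}$ violates $A\sqsubseteq B$, so stage-by-stage inference cannot find this shape.

**Theorem 1 (Fragments).** *Let $F$ be a set of quantifiers. Restricted to $F$-schemas, IsOutputShape is complete for the following classes.*

| $F$ contains | One query | Fixed length $k\ge2$ | Any length |
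|---|---|---|---|
| no existential quantifier | NP | $\Pi_2^p$ | coNExpTime |
| an existential quantifier, but no matching pair | NP | $\Pi_2^p$ | coNExpTime$^{\mathrm{NP}}$ |
| a matching pair, and only one universal quantifier | PSpace | PSpace | coNExpTime$^{\mathrm{NP}}$ |
| an existential and both universal quantifiers | ExpTime | ExpTime | coNExpTime$^{\mathrm{NP}}$ |

*The last row includes full Simple SHACL. Its ExpTime lower bound holds for a fixed query and a fixed shape $s$.*

In particular, no polynomial-time algorithm for the problem of [20] is both sound and complete. This consequence needs no complexity assumption.

The second theorem treats each schema separately. It uses a property called *branching*, given in Definition 6.

**Theorem 2 (Fixed Schemas).** *Fix any schema $S$. Then IsOutputShape is NP-complete for one query and $\Pi_2^p$-complete for each fixed length $k\ge2$. For pipelines of any length, it is*

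1. *coNExpTime$^{\mathrm{NP}}$-complete if $S$ is branching, and*
2. *coNExpTime-complete otherwise.*

*Whether a given schema is branching is decidable in exponential time.*

The problem OutputShapes of [20] asks, for one query and given finite sets of concept and role names, for a most restrictive set of relevant output shapes.

**Corollary 1.** *OutputShapes can be solved exactly in exponential time.*

## 4 Computing Witnesses

Fix an instance $(S,Q,s)$, where $Q$ has length $k$ and $s=\psi\sqsubseteq\phi$. Let $m\ge2$ bound the number of atoms in each pattern, and put $M=2m^k$.

We first remove universal quantification from $s$. If $\phi=\forall\rho.A$, let $L_s=\exists\rho^-.\psi$ and $R_s=A$. Otherwise let $L_s=\psi$ and $R_s=\phi$. Then $s$ is equivalent to $L_s\sqsubseteq R_s$, and each side is an existentially quantified conjunction of at most two atoms.

A witness is a small input that places a node of the result in $L_s$. It need not be valid for $S$.

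**Definition 4 (Witness).** For $k\ge2$, a *witness* is a pair $(D,a)$ with $[\![Q]\!]_D\models a{:}L_s$. Here $D$ has at most $M$ assertions, uses only concept and role names of $Q$, and takes its nodes from the constants and $2M$ further fixed names.

For $k=1$ we use a smaller family. Write $x{:}L_s$ as one or two atoms. For each, take a copy of the query with fresh variables and select a template atom. If the atoms simultaneously unify with the selected ones, apply the most general unifier to the copied patterns and replace the remaining variables by distinct fresh names. The union of these patterns is $D$, and $a$ is the image of $x$.

A single query thus has at most $|H|^2$ witnesses. In both cases, $a$ is a node of $D$ or a constant.

A *homomorphism* $h\colon G\to G'$ is a map on the nodes of $G$ and the constants that fixes the constants and satisfies $h(G)\subseteq G'$.

**Proposition 1.** *Let $C\in\{L_s,R_s\}$, and let $G$ be a structure with $[\![Q]\!]_G\models b{:}C$.*

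1. *Every homomorphism $h\colon G\to G'$ satisfies $[\![Q]\!]_{G'}\models h(b){:}C$.*
2. *Some $G_0\subseteq G$ with at most $M$ assertions satisfies $[\![Q]\!]_{G_0}\models b{:}C$. This has a certificate, called a derivation, whose size and checking time are polynomial in $M$ and the sizes of $Q$ and $G_0$.*
3. *If $C=L_s$, there are a witness $(D,a)$ and a homomorphism $D\to G$ sending $a$ to $b$.*

Although inputs are finite, we may reason about infinite ones.

**Proposition 2.** *If $s$ is an output shape, then $[\![Q]\!]_I$ is valid for $\{s\}$ for every model $I$ of $S$, finite or not.*

## 5 Canonical Models of Input Shapes

We now extend a witness by exactly what $S$ forces. In this section, roles range over the role names of $S$ and their inverses.

### 5.1 Types and Steps

Let $\Psi$ be the set of all targets over the names of $S$, and let $\operatorname{tp}_I(a)=\{\psi\in\Psi\mid I\models a{:}\psi\}$. The *closure* $\operatorname{cl}(\sigma)$ of $\sigma\subseteq\Psi$ consists of the members of $\Psi$ that hold, in every model of $S$, at every individual satisfying all of $\sigma$. A *type* is a set equal to its closure.

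For $\tau\subseteq\Psi$, the set
$$\operatorname{out}(\tau,\rho)=\{\exists\rho^-.\top\}\cup\{A\mid(\psi\sqsubseteq\forall\rho.A)\in S,\ \psi\in\tau\}$$
collects what $\tau$ requires of all $\rho$-neighbours. The *$\rho$-seeds* of $\tau$ describe neighbours that must exist. They are:

- $\operatorname{out}(\tau,\rho)\cup\{A\}$, for each $(\psi\sqsubseteq\exists\rho.A)\in S$ with $\psi\in\tau$;
- $\operatorname{out}(\tau,\rho)$, if $\exists\rho.\top\in\tau$.

**Proposition 3.** *Closures are computable in time $2^{O(|S|)}$. Polynomial time suffices if $S$ uses no existential quantifier, or at most one of the two universal quantifiers. Moreover, if $\exists\rho.\top\in\operatorname{cl}(\sigma)\setminus\sigma$, then $S$ has a constraint of the form $\exists\rho.A$.*

**Definition 5 (Step Graph).** A *step* is a triple $(\tau,\rho,\tau')$, where $\tau$ is a type and $\tau'$ is inclusion-maximal among the closures of the $\rho$-seeds of $\tau$. It *starts* in $\tau$ and *ends* in $\tau'$.

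The *step graph* has the steps as vertices. It has an edge from $(\tau,\rho,\tau')$ to each step $(\tau',\rho',\tau'')$, unless $\rho'=\rho^-$ and $\tau''\subseteq\tau$.

Maximality omits a neighbour whose task a sibling already performs. The exception omits one whose task the parent performs.

**Definition 6 (Branching).** A schema is *branching* if some step has two different successors in its own strongly connected component of the step graph.

**Example 2.** The schema $\{A\sqsubseteq\exists p.A,\ A\sqsubseteq\exists r.A\}$ is branching. Let $\tau_p=\{A,\exists p.\top,\exists r.\top,\exists p^-.\top\}$, and define $\tau_r$ with $\exists r^-.\top$ in place of $\exists p^-.\top$. The step $(\tau_p,p,\tau_p)$ has a loop. It also lies on a cycle through $(\tau_p,r,\tau_r)$ and $(\tau_r,p,\tau_p)$.

Adding shapes can remove branching. The schema $\{X\sqsubseteq\exists p.Y\mid X,Y\in\{A,B\}\}$ is branching. After $A\sqsubseteq B$ is added, the closures of the $p$-seeds are nested, and each step has at most one successor.

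### 5.2 Unfolding the Step Graph

**Definition 7 (Canonical Model).** For a type $\tau$, the nodes of the tree $T_\tau$ are the empty sequence, which is the root, and the walks $e_1\cdots e_n$ in the step graph for which $e_1$ starts in $\tau$. The root has *label* $\tau$, and any other node is labelled by the end type of its last step. A node carries the concept names in its label. For each node $\pi e$, there is an edge $(\pi,\pi e){:}\rho$, where $\rho$ is the role of $e$.

For a graph $D$, start with $\lambda(a)=\operatorname{cl}(\operatorname{tp}_D(a))$. While some $(a,b){:}\rho\in D$ has $\operatorname{out}(\lambda(a),\rho)\not\subseteq\lambda(b)$, replace $\lambda(b)$ by the closure of the union of these two sets. The *canonical model* $\operatorname{can}(D)$ is $D$ together with a copy of $T_{\lambda(a)}$ rooted at each node $a$. All other tree nodes receive fresh names.

**Proposition 4.**

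1. *$T_\tau$ and $\operatorname{can}(D)$ are models of $S$, in which $\operatorname{tp}$ agrees with the labels.*
2. *Every homomorphism from $D$ to a model of $S$ extends to $\operatorname{can}(D)$.*
3. *If $\pi e$ is a node of $T_\tau$ and $e=(\tau_1,\rho,\tau_2)$, then $\pi e$ is the only $\rho$-neighbour of $\pi$ whose label contains $\tau_2$.*

Part 3 lets a conjunctive pattern follow a chosen branch without error. The lower bound for branching schemas rests on this.

## 6 Deciding IsOutputShape

Only a finite part of the canonical model matters. Call a step *reachable* if it is the last step of some tree node of $\operatorname{can}(D)$. Up to isomorphism, the subtree at such a node depends only on that step.

**Definition 8 (Excerpt).** The graph $\operatorname{ex}(D)$ is the disjoint union of:

- $\operatorname{can}(D)$, with all trees cut at depth $M$;
- for each reachable step $e$, one copy of the subtree at a node with last step $e$, cut $M$ levels below that node.

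> **Algorithm 1: IsOutputShape$(S,Q,s)$**
>
> 1. For each witness $(D,a)$:
>    - evaluate $Q$ on $\operatorname{ex}(D)$;
>    - if $a$ does not satisfy $R_s$ in the result, return NO.
> 2. Return YES.

**Proposition 5.** *Algorithm 1 returns YES if and only if $s$ is an output shape.*

**Example 3.** Seifer et al. [20] report that their method misses $s=A\sqsubseteq\exists p.A$ for $S=\{s\}$ and the query
$$\{(x,y){:}p,\ z{:}A\}\gets\{(x,y){:}p,\ z{:}A,\ (z,w){:}p\}.$$
The only witness is the pattern itself, with $a$ the image of $z$. In the excerpt, $a$ has a $p$-child $b$ in $A$, which has a $p$-child of its own. The result therefore contains $(a,b){:}p$ and $b{:}A$, and Algorithm 1 returns YES.

Depending on the schema and the pipeline length, we either build the excerpt or guess the few assertions that a derivation needs.

**Proposition 6.** *All upper bounds of Theorems 1 and 2 hold.*

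## 7 Hardness of IsOutputShape

### 7.1 Pipelines of Fixed Length

**Proposition 7.**

1. *For every fixed schema, the problem is NP-hard for one query and $\Pi_2^p$-hard for each fixed length $k\ge2$.*
2. *If $F$ contains a matching pair, the problem for $F$-schemas is PSpace-hard for each fixed length.*
3. *If $F$ contains an existential and both universal quantifiers, it is ExpTime-hard for each fixed length, even with $Q$ and $s$ fixed.*

### 7.2 Pipelines of Any Length

It is easier to describe long pipelines by rules.

**Definition 9 (Program).** A *program* defines new concept or role names $X_1,\dots,X_k$ in order. Each $X_i$ has one or more rules $\{t\}\gets P$, where $t$ is an $X_i$-atom. The body $P$ is nonempty and connected, has no individual names, and uses only input names and $X_1,\dots,X_{i-1}$. On a structure $I$, the extension $X_i^I$ is the union of the results of these rules.

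**Proposition 8.** *From a program defining concept names $A$ and $B$, one can compute in polynomial time a pipeline with the following property. For every schema $S$, the shape $A\sqsubseteq B$ is an output shape if and only if $A^I\subseteq B^I$ in all models $I$ of $S$.*

Programs can describe paths of exponential length. In the next reduction, $A$ selects nodes at which an arbitrary long word begins. The word ends at a node where a branching schema forces a tree. The branches of this tree spell all continuations of the word, and $B$ asks whether one of them is an accepting computation.

**Proposition 9.** *For pipelines of any length, the problem is coNExpTime-hard for every fixed schema, and coNExpTime$^{\mathrm{NP}}$-hard for every fixed branching schema.*

## 8 Related Work

The problem and its languages are due to Seifer et al. [20]. Their methods [20, 21] accept more expressive shapes than ours, but guarantee only soundness.

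The closest exact result is by Boneva et al. [8], who show that type checking and schema elicitation for graph transformations are ExpTime-complete. They treat one transformation with acyclic path-query bodies and node constructors, under participation constraints with one label per node. Our setting is incomparable. It lacks paths and counting, but allows cyclic patterns, many labels per node, and composition.

Our upper bounds adapt established tools. Witnesses are canonical databases in the sense of Chandra and Merlin [9], and small witnesses also underlie containment tests for ontology-mediated queries [5]. Canonical models give ExpTime query answering for Horn description logics [11] and NP query answering for $\mathcal{EL}$ [18]. The ExpTime upper bound for one query could also be obtained from Propositions 1 and 2 together with [11]. Omitting redundant neighbours follows the idea of the austere canonical models of Oudshoorn et al. [17]. The growth argument for non-branching schemas is the familiar one for regular languages [22].

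Without input shapes, our $\Pi_2^p$ and coNExpTime bounds parallel containment for positive queries [19] and nonrecursive Datalog [6]. We prove them directly, because an SCCQ has a single pattern and only unary and binary predicates. Doubling rules appear in [10], and intersection is used to compare distant positions of a word in [12]. Simulating connectives by auxiliary roles is a standard device in description logic lower bounds [2, Chapter 3].

Classifying one ontology at a time was proposed, for data complexity, by Lutz and Wolter [16]. We know of no earlier coNExpTime$^{\mathrm{NP}}$-completeness result for shape inference, and of no earlier classification of the kind in Theorems 1 and 2.

## 9 Concluding Remarks

Simple SHACL output shapes can be inferred exactly for SCCQs and for pipelines of them. For one query, the cost depends on how existential and universal constraints interact. For long pipelines over a fixed schema, it depends on whether the schema is branching.

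**Limitations.** The results cover neither disjunction, negation or cardinalities in shapes, nor blank nodes or predicate variables in queries. The two cases of Theorem 2 differ in complexity only if the two classes differ. We have not implemented the algorithm.

**Future Work.** We leave open the exact complexity of deciding whether a schema is branching. It would also be useful to characterize the pipelines for which stage-by-stage inference loses nothing.

## A Structure of the Appendix

Sections B.1 to B.6 prove the correctness of the algorithm and the upper bounds. Sections B.7 to B.9 prove the lower bounds. Section B.10 assembles the theorems and the corollary.

## B Proofs

### B.1 Proof for Proposition 1

(1) Let $q=H\gets P$ be a query of $Q$. If $\mu(P)\subseteq G$, then $(h\circ\mu)(P)\subseteq G'$, because $h$ fixes the constants. So $h$ maps $[\![q]\!]_G$ into $[\![q]\!]_{G'}$. Repeat this for each stage. The concept $C$ is preserved by homomorphisms.

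(2) The statement $b{:}C$ follows from at most two assertions of the final result. An assertion produced by a stage $H\gets P$ has the form $\mu(t)$ with $t\in H$. It depends only on the at most $m$ assertions $\mu(P)$ of the preceding stage.

Unfolding these dependencies gives at most two trees, with at most $2M$ vertices in total. At most $M$ of the vertices are input assertions, and these form $G_0$. The trees, annotated with their valuations, are the derivation.

(3) For $k\ge2$, rename the non-constant nodes of $G_0$. For $k=1$, the derivation selects one or two template atoms, and its valuations give a unifier as in Definition 4. This unifier factors through the most general one, which yields the homomorphism. ∎

For $k=1$, each witness also satisfies $[\![Q]\!]_D\models a{:}L_s$, since the substitution that produces $D$ matches the copied patterns in $D$.

### B.2 Proof for Proposition 2

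Let $[\![Q]\!]_I\models a{:}L_s$. Choose a finite $D\subseteq I$ with $[\![Q]\!]_D\models a{:}L_s$.

Consider the graphs $G_0$ over the concept and role names of $Q$ that have at most $M$ assertions and satisfy $[\![Q]\!]_{G_0}\models a{:}R_s$. Read each as a Boolean conjunctive query, in which all nodes except $a$ and the constants are variables. Up to renaming there are finitely many. Let $U$ be their union. By Proposition 1, a structure $G$ satisfies $U$ exactly when $[\![Q]\!]_G\models a{:}R_s$.

Every finite model of $S$ containing $D$ places $a$ in $L_s$ in its result. Since $s$ is an output shape, it satisfies $U$. By Fact 1 for the knowledge base $(S,D)$, the model $I$ satisfies $U$ as well. ∎

### B.3 Proof for Proposition 3

We use two lemmas.

**Lemma 1.** *Let $I$ be a model of $S$ and let $\tau\subseteq\Psi$.*

1. *If $\tau\subseteq\operatorname{tp}_I(a)$, every $\rho$-neighbour $b$ of $a$ has $\operatorname{out}(\tau,\rho)\subseteq\operatorname{tp}_I(b)$.*
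2. *If $\tau\subseteq\operatorname{tp}_I(a)$ and $\sigma$ is a $\rho$-seed of $\tau$, some $\rho$-neighbour $b$ of $a$ has $\operatorname{cl}(\sigma)\subseteq\operatorname{tp}_I(b)$.*
3. *If $\sigma$ is a $\rho$-seed of $\tau$, then $\operatorname{out}(\operatorname{cl}(\sigma),\rho^-)\subseteq\operatorname{cl}(\tau)$.*

*Proof.* Parts 1 and 2 follow from the definitions. For part 3, take any individual satisfying $\tau$ in any model. Obtain $b$ from part 2, and apply part 1 to $b$ and $\rho^-$. ∎

**Lemma 2.** *Let $\lambda$ label the nodes of a structure $I$ by subsets of $\Psi$, so that each node carries exactly those concept names of $S$ that are in its label. Suppose that:*

- *(L1) if $(\psi\sqsubseteq A)\in S$ and $\psi\in\lambda(a)$, then $A\in\lambda(a)$;*
- *(L2) if $(a,b){:}\rho\in I$ for a role $\rho$ over $S$, then $\operatorname{out}(\lambda(a),\rho)\subseteq\lambda(b)$;*
- *(L3) each $\rho$-seed of $\lambda(a)$ is contained in the label of a $\rho$-neighbour of $a$.*

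*Then $\operatorname{tp}_I=\lambda$, and $I$ is a model of $S$.*

*Proof.* If $\exists\rho.\top\in\lambda(a)$, then $a$ has a $\rho$-neighbour by (L3). Conversely, if $a$ has a $\rho$-neighbour $b$, then (L2) for $(b,a){:}\rho^-$ gives $\exists\rho.\top\in\lambda(a)$. Hence $\operatorname{tp}_I=\lambda$. Now (L1), (L2) and (L3) give the shapes with constraints $A$, $\forall\rho.A$ and $\exists\rho.A$, respectively. ∎

*Proof of Proposition 3.* Keep a table with an entry $c(\sigma)$ for each $\sigma\subseteq\Psi$, initially $\sigma$. Apply the following rules until nothing changes.

- (R1) Let $\psi\in c(\sigma)$. For $(\psi\sqsubseteq A)\in S$, add $A$ to $c(\sigma)$. For $(\psi\sqsubseteq\exists\rho.A)\in S$, add $\exists\rho.\top$.
- (R2) If $\sigma'$ is a $\rho$-seed of $c(\sigma)$, add $\operatorname{out}(c(\sigma'),\rho^-)$ to $c(\sigma)$.

This takes time $2^{O(|S|)}$. By Lemma 1(3), the inclusion $c(\sigma)\subseteq\operatorname{cl}(\sigma)$ is invariant.

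For the converse, build a tree from the final table. Its root has label $c(\sigma)$. Each node has a $\rho$-child labelled $c(\sigma')$ for every $\rho$-seed $\sigma'$ of its label. Condition (L1) holds by (R1), and (L3) by construction. Condition (L2) holds downwards by the form of seeds, and upwards by (R2). By Lemma 2, the root satisfies exactly the targets in $c(\sigma)$, in a model of $S$. So $\operatorname{cl}(\sigma)\subseteq c(\sigma)$.

The last claim of the proposition follows, because a rule adds a new $\exists\rho.\top$ only if $S$ has a constraint $\exists\rho.A$.

Suppose that $S$ does not use $\forall^-$. Then $\operatorname{out}(\tau,p^-)=\{\exists p.\top\}$ for all $\tau$. Rule (R2) for $\rho=p$ adds nothing beyond (R1), so it can be dropped. For $\rho=p^-$, all seeds have at most two elements. To compute $c(\sigma)$, it therefore suffices to keep the entries for $\sigma$ and for sets of size at most two. This takes polynomial time. The case without $\forall$ is symmetric.

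Suppose finally that $S$ uses no existential quantifier. Take a node $a$ with the concept names of $\sigma$, and give it a fresh $\rho$-neighbour for each $\exists\rho.\top\in\sigma$. Add the concept assertions required by $S$ until the graph is valid. Every addition is forced, so the targets of $a$ are then exactly $\operatorname{cl}(\sigma)$. This also takes polynomial time. ∎

### B.4 Proof for Proposition 4

(1) We check the conditions of Lemma 2. Labels are types, which gives (L1). On tree edges, (L2) holds downwards by the form of seeds and upwards by Lemma 1(3). On edges of $D$, it holds by the construction of $\lambda$.

For (L3), let $\sigma$ be a $\rho'$-seed of the label $\tau'$ of a node. Some step $(\tau',\rho',\tau'')$ has $\sigma\subseteq\tau''$. Either this step gives a child of the node, or the exception in Definition 5 applies. In the second case, the parent is a $\rho'$-neighbour whose label contains $\tau''$.

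(2) Let $h\colon D\to I$. By Lemma 1(1), the inclusion $\lambda(a)\subseteq\operatorname{tp}_I(h(a))$ holds throughout the computation of $\lambda$. Extend $h$ down the trees by Lemma 1(2), keeping each label inside the type of its image.

(3) Another $\rho$-child of $\pi$ has a different maximal closure as its label, so this label does not contain $\tau_2$. If the parent were a $\rho$-neighbour with a label containing $\tau_2$, the step graph would have no edge from the last step of $\pi$ to $e$. ∎

### B.5 Proof for Proposition 5

We first show that, for every witness $(D,a)$,
$$[\![Q]\!]_{\operatorname{ex}(D)}\models a{:}R_s\iff[\![Q]\!]_{\operatorname{can}(D)}\models a{:}R_s.\tag{$*$}$$
The excerpt maps homomorphically into $\operatorname{can}(D)$, fixing $D$. This gives the forward direction.

For the converse, take $G_0\subseteq\operatorname{can}(D)$ from Proposition 1(2). A connected component of $G_0$ that contains a node of $D$ lies within depth $M$. Any other component lies in one tree and has a topmost node, whose last step $e$ is reachable. It extends at most $M$ levels below that node, so it maps into the copy for $e$. Thus $G_0$ maps into $\operatorname{ex}(D)$, fixing the nodes of $D$. This proves $(*)$.

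Suppose that $s$ is an output shape, and let $(D,a)$ be a witness. The structure $\operatorname{can}(D)$ is a model of $S$ containing $D$, so $a$ satisfies $L_s$ in its result. By Proposition 2 and $(*)$, the test succeeds.

Conversely, suppose that all tests succeed. Let $G$ be valid for $S$ with $[\![Q]\!]_G\models b{:}L_s$. Some witness $(D,a)$ maps to $(G,b)$ by Proposition 1(3). This map extends to $\operatorname{can}(D)$ by Proposition 4(2). Now $(*)$ and Proposition 1(1) give $[\![Q]\!]_G\models b{:}R_s$. ∎

### B.6 Proof for Proposition 6

**Lemma 3.** *If the step graph has an edge from $(\tau,\rho,\tau')$ to $(\tau',\rho',\tau'')$, then $S$ has a constraint $\exists\rho'.A$.*

*Proof.* Suppose not. Then $\exists\rho'.\top\in\tau'$ and $\tau''=\operatorname{cl}(\operatorname{out}(\tau',\rho'))$. Write $\tau'=\operatorname{cl}(\sigma)$ for a $\rho$-seed $\sigma$ of $\tau$. By Proposition 3, $\exists\rho'.\top\in\sigma$, which forces $\rho'=\rho^-$. Lemma 1(3) then gives $\tau''\subseteq\tau$. So the edge does not exist. ∎

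**Lemma 4.** *For a fixed schema that is not branching, the number of walks with at most $n$ steps is polynomial in $n$.*

*Proof.* Let $c$ be the number of vertices of the step graph. Inside a strongly connected component, each step determines the next. A walk changes component fewer than $c$ times. It is therefore determined by its first step, its length, and the positions and destinations of these changes. There are at most $cn(cn+1)^c$ possibilities. ∎

We implement the test for a witness in two ways.

**Building the excerpt.** The step graph can be computed in time $2^{O(|S|)}$. Queries introduce no nodes other than constants. On a graph of exponential size, $Q$ can thus be evaluated in exponential time, by trying all valuations at each stage. The excerpt has exponential size in three cases.

- *The length $k$ is fixed.* Then $M$ is polynomial, and tree nodes have $O(|S|)$ children. There are at most exponentially many witnesses, so the problem is in ExpTime.
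- *$S$ uses no existential quantifier.* By Lemma 3, all trees have depth at most one.
- *$S$ is fixed and not branching.* By Lemma 4, the cut trees have size polynomial in $M$.

In the last two cases, a failing witness can be guessed and verified in exponential time. So the problem is in coNExpTime.

**Guessing part of the excerpt.** By Proposition 1, the test succeeds exactly when some $G_0\subseteq\operatorname{ex}(D)$ with at most $M$ assertions has a derivation of $a{:}R_s$.

Describe a node of the excerpt by a node of $D$ or a reachable step, followed by at most $M$ steps. Then $G_0$ and the derivation have size polynomial in $M$ and the input size. They can be checked in time polynomial in the same quantities, given closures and given the reachability of the at most $2M$ initial steps used.

- *In general,* closures and reachability take exponential time. Universally choose a witness with its derivation of $a{:}L_s$, accepting all malformed choices. Then guess and check $G_0$. This places the problem in coNExpTime$^{\mathrm{NP}}$.
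- *Let $k$ be fixed, and let $S$ use at most one universal quantifier.* Closures take polynomial time, and so does recognizing steps and edges. Reachability is then in PSpace by Savitch's theorem. Witnesses and guesses have polynomial size, so the problem is in PSpace.
- *Let $k$ be fixed, and let $S$ use no matching pair.* Then $S$ uses no existential quantifier or at most one universal quantifier, so closures take polynomial time. By Lemma 3, the role $\rho'$ of any non-initial step of a walk occurs in a constraint $\exists\rho'.A$. Hence $S$ has no constraint $\forall\rho'.B$, and the step ends in the closure of a set of size at most two. From the third position on, only polynomially many different steps can thus occur. A shortest walk certifies reachability, so the test is in NP.
- *Let $k$ and $S$ be fixed.* Then the step graph and the closure table are fixed, and the test is again in NP.

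In the last two cases, quantifying over witnesses gives $\Pi_2^p$. For $k=1$ there are polynomially many witnesses, computable in polynomial time, which gives NP. ∎

### B.7 Proof for Proposition 7

We begin with three observations.

First, suppose that the first pattern shares no concept or role name with $S$. Then the answer is the same as for the empty schema. Indeed, restricting an input to the names of that pattern preserves the result and makes it valid for $S$.

Second, every result below is either empty or contains every concept and role name of the last template. Such a result is unchanged by the query $P\gets P$, where $P$ has one atom with fresh, distinct variables for each of these names. So the instances can be padded to any greater length.

Third, a *full point* is an isolated new node $o$ with $o{:}X$ and $(o,o){:}p$ for all names under consideration. It satisfies every constraint over these names, so adding it to a model of $S$ gives a model of $S$.

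**Part 1, one query.** Take a connected undirected graph with at least one edge, and a vertex $v_0$. Using names outside $S$, let the pattern consist of $(x_i,x_j){:}p$ for distinct $i,j\in\{1,2,3\}$, and $(y_v,y_w){:}p$ for adjacent $v,w$. Let the template be $\{x_1{:}A,\ y_{v_0}{:}B\}$.

Suppose that the graph has a 3-colouring $f$, with $f(v_0)=1$. Any match $\mu$ gives another match sending $y_v$ to $\mu(x_{f(v)})$. So $A\sqsubseteq B$ is an output shape.

Conversely, evaluate the query on its own pattern. If $A\sqsubseteq B$ holds, some match sends $y_{v_0}$ to $x_1$. By connectedness, it maps all $y_v$ into the triangle, and so gives a 3-colouring.

**Part 1, two queries.** Take a formula $\forall z_1\dots z_n\exists z_{n+1}\dots z_{n'}\,\chi$, with $\chi$ in 4-CNF. We may assume that $\chi$ is satisfiable: start from 3-CNF and add one new universal variable to every clause.

Use $0$ and $1$ as constants. For each clause $j$ and each satisfying assignment $\beta$ of its variables, take a constant $c_{j,\beta}$. Let $K$ contain $(c_{j,\beta},\beta(z_i)){:}r_{j,i}$ for all such $j,\beta$ and each $z_i$ in clause $j$. Again using names outside $S$, define
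$$q_1=K\cup\{(y_i^b,b){:}p_i\mid i\le n,\ b\in\{0,1\}\}\gets\{y_i^b{:}X_i^b\mid i\le n,\ b\in\{0,1\}\},$$
$$q_2=\{x{:}A,\ y{:}B\}\gets\{(x,x_i){:}p_i,\ (y,z_i){:}p_i\mid i\le n\}\cup\{(w_j,z_i){:}r_{j,i}\mid z_i\text{ in clause }j\}.$$

Say that an input node *offers* $\alpha\in\{0,1\}^n$ if it carries all $X_i^{\alpha_i}$. In a nonempty result, $A$ contains exactly the nodes that offer some assignment. Likewise, $B$ contains exactly the nodes that offer an assignment extendable to a model of $\chi$. If the formula is true, $A\sqsubseteq B$ is therefore an output shape.

Otherwise, take a node that offers only one assignment, which is not extendable, and a second node carrying all $X_i^b$. Both patterns match, since $\chi$ is satisfiable. The first node ends up in $A$ but not in $B$.

**Part 2.** By inverting all roles, it suffices to treat $\{\exists,\forall\}$. Take automata as in Fact 3, with disjoint state sets and transition function $\delta$. Using an end marker, we may assume that the $i$-th has initial state $X_i$ and a single final state $Y_i$.

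Use states as concept names. For all letters $c$ and states $X$, let $S$ contain
$$Z\sqsubseteq\exists p_c.Z\qquad\text{and}\qquad X\sqsubseteq\forall p_c.\delta(X,c).$$
Let $s=A\sqsubseteq\exists p.B$, and take the query
$$\{x{:}A,\ (x,y){:}p,\ z{:}B\}\gets\{x{:}Z,\ z{:}Z\}\cup\{x{:}X_i,\ y{:}Y_i\mid\text{all }i\}.$$
If the pattern matches, the result satisfies $s$ exactly when some input node carries $Z$ and all $Y_i$. If a common word exists, following it along $Z$-nodes from the image of $x$ reaches such a node.

If none exists, take the reachable part of the product automaton, with each tuple carrying $Z$ and its component states. Add an isolated node carrying all $Y_i$. This graph is valid, the pattern matches, and the result violates $s$.

**Part 3.** By inversion, it suffices to treat $\{\exists,\forall,\forall^-\}$. We transform an instance of Fact 2 in three steps. Each preserves whether $A\sqsubseteq B$ follows.

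1. Replace $\top$ by a fresh name $U$. Add $A\sqsubseteq U$, and $U\sqsubseteq\forall\rho.U$ for all roles. An old countermodel gives a new one by making $U$ true everywhere. A new one gives an old one by restriction to $U$.
2. For each role name $p$, take a fresh name $\bar p$ and replace $\exists p^-$ by $\exists\bar p$. For each $X\sqsubseteq\forall p.Y$ add $X\sqsubseteq\forall\bar p^-.Y$, and for each $X\sqsubseteq\forall p^-.Y$ add $X\sqsubseteq\forall\bar p.Y$. In one direction, interpret $\bar p$ as the inverse of $p$. In the other, add the inverse of $\bar p$ to $p$.
3. Replace each $X\sqcap Y\sqsubseteq Z$ by $X\sqsubseteq\exists r.X'$, $Y\sqsubseteq\forall r.Y'$ and $Y'\sqsubseteq\forall r^-.Z$, with $r,X',Y'$ fresh. These shapes imply the axiom. Conversely, a model of the axiom satisfies them if $r$ is the identity on $X$, $X'=X$ and $Y'=X\cap Y$.

The outcome is an $\{\exists,\forall,\forall^-\}$-schema $S$. Take the fixed query $\{x{:}A,y{:}B\}\gets\{x{:}A,y{:}B\}$. If $A\sqsubseteq B$ follows from $S$, it is an output shape. Otherwise, add a full point to a countermodel. The pattern then matches and the result violates $A\sqsubseteq B$. By Proposition 2, it is not an output shape. ∎

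### B.8 Proof for Proposition 8

Stage $i$ computes $X_i$. Its pattern consists of variable-disjoint copies of the bodies for $X_i$. It also has one *copy atom*, with fresh and distinct variables, for each input name of the program and each $X_j$ with $j<i$. Its template consists of the corresponding rule heads and the copy atoms.

If the pattern matches at all, its variable-disjoint parts match independently. The stage then copies the earlier relations and adds exactly $X_i$. If it does not match, this result and all later ones are empty. So the final result on $I$ is empty, or gives $A$ and $B$ the extensions $A^I$ and $B^I$. This proves the "if" direction.

Conversely, let $a\in A^I\setminus B^I$ in a model $I$. Add a full point $o$. By induction on $i$, the relation $X_i$ contains $o$ or $(o,o)$, so every stage matches. Since bodies are connected, no derived edge links $o$ to an old node, and the derived assertions on old nodes are unchanged. The result violates $A\sqsubseteq B$. By Proposition 2, this is not an output shape. ∎

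### B.9 Proof for Proposition 9

**Computations as words.** Let $\mathcal L\in\text{coNExpTime}^{\mathrm{NP}}$. From an input $w$, we compute in polynomial time a number $n\ge2$ in unary and a nondeterministic one-tape machine with $w$ built in. Put $W=2^n$. The machine starts on the first cell of $\triangleright u$, where $u\in\{0,1\}^{W-1}$. It treats an initial segment of $u$ as the universal string and the rest as work space. Standard normalization and a large enough $n$ give these properties:

- $w\in\mathcal L$ exactly when, for every $u$, some run accepts.
- Every run accepts or rejects within $W-2$ steps. Accepting states idle forever, and rejecting states have no transitions.
- No transition overwrites $\triangleright$ or moves left from it.
- If several transitions apply, none of them moves the head.

Let $\Gamma$ consist of the tape symbols and the pairs of a state and a symbol. Let $\iota$ be the pair of the initial state and $\triangleright$. Define $\Delta\subseteq\Gamma^4$ to contain $(\alpha,\beta,\gamma,\delta)$ when a cell $\beta$ with neighbours $\alpha,\gamma$ may become $\delta$:

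- if $\beta$ holds the head, $\delta$ is the content of the cell after an applicable transition;
- otherwise, if a head in $\alpha$ or $\gamma$ moves onto the cell, $\delta$ pairs its new state with $\beta$;
- otherwise, $\delta=\beta$.

A *window* is a factor of $W+2$ letters. It is *good* if its first three letters and its last letter form a tuple in $\Delta$. A word $z_0\cdots z_{W^2+W}$ is *legal* if all its $W^2$ windows are good.

After $z_0$, such a word splits into $W+1$ rows of length $W$. The windows determine each row from the previous one, up to the choice made at the head cell. Row boundaries cause no error, since the head never reaches the last cell and never moves left from the first. Hence
$$0\iota u\text{ extends to a legal word}\iff\text{some run on }\triangleright u\text{ accepts}.\tag{$**$}$$

**Common rules.** Programs can define the union, intersection and composition $\circ$ of binary relations. They can define a power $X^c$ with $O(\log c)$ rules, by repeated squaring.

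Take input roles $r_\gamma$ outside $S$, for $\gamma\in\Gamma$. Given relations $E_\gamma$, to be specified below, put $E=\bigcup_\gamma E_\gamma$ and
$$\mathit{Start}=r_0\circ r_\iota\circ(r_0\cup r_1)^{W-1},\qquad \mathit{Win}_{\alpha\beta\gamma\delta}=E_\alpha\circ E_\beta\circ E_\gamma\circ E^{W-2}\circ E_\delta .$$
Both programs below have polynomial size. By Proposition 8, it suffices to determine when $A^I\subseteq B^I$ holds in all models of $S$.

**Every schema.** Let $\mathcal L\in\text{NExpTime}$, and choose the machine so that acceptance does not depend on $u$. Put $E_\gamma=r_\gamma$. Define $A$ as the domain of $\mathit{Start}\circ E^{W^2}$.

Let $\mathit{Bad}_0$ be the union of the domains of $\mathit{Win}_t$ for $t\notin\Delta$. Define $\mathit{Bad}_{i+1}$ by the two rules
$$\{x{:}\mathit{Bad}_{i+1}\}\gets\{x{:}\mathit{Bad}_i\},\qquad\{x{:}\mathit{Bad}_{i+1}\}\gets\{(x,y){:}E^{2^i},\ y{:}\mathit{Bad}_i\}.$$
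Let $B=\mathit{Bad}_{2n}$. A node is in $B$ exactly when a walk of fewer than $W^2$ edges leads from it to the start of a window that is not good.

If $w\notin\mathcal L$, then by $(**)$ every walk that places a node in $A$ spells an illegal word. So $A^I\subseteq B^I$ always holds. If $w\in\mathcal L$, take a simple path spelling a legal word that begins with some $0\iota u$. It uses no name of $S$, so it is a model. Its first node is in $A$ but not in $B$. This proves coNExpTime-hardness.

**Branching schemas: construction.** Let $\mathcal L\in\text{coNExpTime}^{\mathrm{NP}}$, and let the step $e$ have two successors in its component. Then there are sequences $\xi,\zeta$ of steps that begin differently and end with $e$, such that $e\xi$ and $e\zeta$ are walks. The sequences $\omega_0=\xi\zeta$ and $\omega_1=\zeta\xi$ are distinct and have equal length.

Let $\tau$ be the end type of $e$. Every concatenation of copies of $\omega_0$ and $\omega_1$ is a node of $T_\tau$ with label $\tau$. Give the letters $\gamma\in\Gamma$ distinct *codes* in $\{\omega_0,\omega_1\}^{\lceil\log_2|\Gamma|\rceil}$.

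For a type $\tau'$, a connected pattern can state that $y$ satisfies all of $\tau'$. It has an atom $y{:}X$ for each name $X\in\tau'$, and an atom $(y,y'){:}\rho$ with fresh $y'$ for each $\exists\rho.\top\in\tau'$. So for each step $f=(\tau_1,\rho,\tau_2)$ we can define
$$\mathit{Test}_f=\{(x,y)\mid y\text{ is a }\rho\text{-neighbour of }x\text{ and satisfies all of }\tau_2\}.$$
Let $\mathit{Code}_\gamma$ be the composition of these relations along the code of $\gamma$, and put $E_\gamma=r_\gamma\cup\mathit{Code}_\gamma$. Define
$$\mathit{Ok}_0=\bigcup_{t\in\Delta}\mathit{Win}_t,\qquad \mathit{Ok}_{i+1}=(\mathit{Ok}_i\circ E^{2^i})\cap(E^{2^i}\circ\mathit{Ok}_i).$$
Let $A$ contain the nodes with a $\mathit{Start}$-neighbour satisfying all of $\tau$. Let $B$ be the domain of $\mathit{Ok}_{2n}$.

**Branching schemas: positive instances.** Suppose that $w\in\mathcal L$, and let $a\in A^I$ in a model $I$. A walk from $a$ spells some $0\iota u$ and ends at a node satisfying $\tau$.

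By Lemma 1(2), every node satisfying the start type of a step $f$ has a $\mathit{Test}_f$-neighbour satisfying its end type. Codes start and end in $\tau$, so the walk can be continued along $E_\gamma$-edges to spell any further letters. By $(**)$, it can be continued to a legal word.

By induction on $i$, the endpoints of each segment of $W+1+2^i$ letters of this walk are related by $\mathit{Ok}_i$. Taking $i=2n$ gives $a\in B^I$.

**Branching schemas: negative instances.** Suppose that $w\notin\mathcal L$, and choose $u$ without an accepting run. Let $I$ consist of $T_\tau$ and a fresh simple path of $r_\gamma$-edges that spells $0\iota u$ and leads from a node $a$ to the root. The path uses no name of $S$, so $I$ is a model by Proposition 4(1). Also $a\in A^I$.

We determine the $E$-edges reachable from $a$. Before the root, only the path edges are available, because each test needs a role of $S$. From the root on, there are no outgoing $r_\gamma$-edges. If a tree node $\pi$ is a concatenation of codes, Proposition 4(3) shows that it has exactly one $\mathit{Code}_\gamma$-neighbour, namely $\pi$ followed by the code of $\gamma$.

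The part of $E$ reachable from $a$ is therefore a directed tree in which each edge has exactly one letter. Every path from $a$ with at least $W+1$ edges begins with $0\iota u$.

We claim that if $x$ lies in this tree and $(x,y)\in\mathit{Ok}_i$, then the unique path from $x$ to $y$ has $W+1+2^i$ letters, and its $2^i$ windows are good. For $i=0$ this is the definition. For $i+1$, both sides of the intersection describe the same path, because paths in the tree are unique. By induction, the left side makes its first $2^i$ windows good, and the right side its last $2^i$ windows. This proves the claim.

Thus $a\in B^I$ would give a legal extension of $0\iota u$, contrary to $(**)$. So $A^I\not\subseteq B^I$. This proves coNExpTime$^{\mathrm{NP}}$-hardness. ∎

### B.10 Proofs for Theorems 1 and 2 and Corollary 1

*Theorem 2.* The upper bounds are Proposition 6. The lower bounds are Propositions 7(1) and 9. To decide branching, construct the step graph using Proposition 3 and compute its strongly connected components. This takes exponential time. ∎

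*Theorem 1.* The upper bounds are Proposition 6. The empty schema belongs to every fragment, so Proposition 7 gives all lower bounds for fixed lengths.

For the last column, Proposition 9 with the empty schema gives coNExpTime-hardness. A fragment with an existential quantifier contains the first schema of Example 2, or the schema obtained from it by inverting both roles. Both are branching, so Proposition 9 gives coNExpTime$^{\mathrm{NP}}$-hardness. ∎

*Corollary 1.* A shape mentions at most three names, so there are polynomially many shapes over the given names. Relevance depends only on the form of a shape up to renaming, and on which of its names occur in the template. It can thus be read from a fixed finite table.

Return all relevant shapes that Algorithm 1 accepts. This takes exponential time. By Proposition 5, the returned set consists of output shapes and contains every relevant output shape. No set of relevant output shapes is therefore more restrictive. ∎
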